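\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{fullpage}

\newcommand{\Om}{\mathcal{O}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\hO}{\widehat{\Omega}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The price of missing Dirichlet data in planar shape identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The identification of a planar Dirichlet obstacle for the Poisson equation from one interior or surface measurement is considered. The noise level is $\delta$, and on part of the outer boundary the Dirichlet datum is known only up to a tolerance $\delta^{a+o(1)}$, $0\le a\le1$. The derivative of order $m-2$ of the curvature of the obstacle is bounded by $M$, and the source is analytic where the obstacle may lie. At each boundary point $x$ where the flux of the admissible states does not vanish, the local minimax error of locating the boundary is shown to be asymptotic to $K_mM(\Lambda_a(x)|\log\delta|)^{-m}$. Here $K_m$ is Favard's constant and $\Lambda_a$ is the boundary flux of a Signorini problem with upper obstacle $a$. A sharp threshold follows: to leading order, the missing data cause no loss if and only if $a\ge a^*$, where $a^*$ is given by a harmonic measure. Under a positivity assumption and on compact classes of shapes, one method attains the bound along the whole boundary, and penalized least squares attains it up to a factor of two.
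\end{abstract}

\section{Introduction}

Kunisch and Simon \cite{KS} applied the no-regret and low-regret controls of Lions \cite{Li} to the identification of an obstacle when part of the Dirichlet datum is missing. They asked for the asymptotics of such inverse problems as the noise level and the regret parameter tend to zero, including the case of surface measurements. They also observed that a non-convex part of their test obstacle was not recovered.

Behind these questions lies one that does not refer to any particular method. How accurately can a given point of the boundary be located, and how much better could one have done with the missing data at hand? This comparison is a regret in the spirit of Savage \cite{Sa}. In the plane, we compute both accuracies to leading order, with their constants.

We identify $\mathbb{R}^2$ with $\mathbb{C}$. The Dirichlet datum is missing on $\Sigma_0$, the state is observed in $\omega$, its flux is observed on $\gamma$, and the obstacle lies in $D_0$. The following is assumed throughout.

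\begin{assumption}\label{as}
\begin{itemize}
\item[i.] $D\subset\mathbb{R}^2$ is a bounded simply connected domain with smooth boundary $\Sigma$. The set $\Sigma_0\subset\Sigma$ is a nonempty finite union of closed arcs of positive length, possibly all of $\Sigma$.
\item[ii.] $\omega$ is a finite union of domains with $\overline\omega\subset D$, and $\gamma$ is a finite union of open arcs in $\Sigma\setminus\Sigma_0$. At most one of $\omega$ and $\gamma$ is empty.
\item[iii.] $D_0\subset D\setminus\overline\omega$ is open, $g_r\in C^2(\Sigma)$, and $f\in L^\infty(D)$ is real analytic in $D_0$.
\end{itemize}
\end{assumption}

Fix an integer $m\ge2$ and $M>0$. Let $\Om$ be the set of Jordan domains $S$ with $\overline S\subset D_0$ whose boundary is of class $C^{m-1,1}$ and satisfies
\[
|\kappa^{(m-2)}|\le M\quad\text{a.e.}
\]
Here $\kappa$ is the curvature and derivatives are taken with respect to arc length. The regularity used in \cite{KS} corresponds to $m=3$. We write $\Gamma=\partial S$ and $\Omega=D\setminus\overline S$. The missing data range over the box
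\[
\Q_\rho=\{g\in L^\infty(\Sigma): |g|\le\rho,\ g=0\text{ on }\Sigma\setminus\Sigma_0\}.
\]
The state $u=u(S,g)$ is the bounded solution of
\begin{equation}\label{state}
-\Delta u=f\text{ in }\Omega,\qquad u=0\text{ on }\Gamma,\qquad u=g_r+g\text{ on }\Sigma .
\end{equation}
The last condition means that $u-\mathcal Pg$ is continuous up to $\Sigma$ with values $g_r$, where $\mathcal Pg$ is the Poisson integral of $g$ in $D$. The measurement is
\[
\M(S,g)=(u|_\omega,\partial_\nu u|_\gamma)\in L^2(\omega)\times L^2_{\rm loc}(\gamma).
\]
Errors in the data are measured in the norm $\|\cdot\|$ of $L^2(\omega)\times L^2(\gamma)$.

Let $\Om_\eta(S)$ consist of all $S'\in\Om$ with $\partial S'=(I+\varphi)(\Gamma)$ for some deformation field with $\|\varphi\|_{C^1(\Gamma)}\le\eta$. We write $S_n\to S$ if $S_n\in\Om_{\eta_n}(S)$ with $\eta_n\to0$. The position of $\partial S'$ near a point $x\in\Gamma$ is described by the signed distance $b_{S'}(x)$, taken negative inside $S'$. The \emph{local minimax error} is
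\begin{equation}\label{risk}
R_\eta(S,x;\delta,\rho)=\inf_T\ \sup\big\{|T(y)-b_{S'}(x)|:\ S'\in\Om_\eta(S),\ g\in\Q_\rho,\ \|y-\M(S',g)\|\le\delta\big\},
\end{equation}
where $T$ runs over all real-valued functions of the data.

The tolerance may depend on the noise level. We fix $\bar\rho\ge0$ and suppose that
\begin{equation}\label{adef}
0\le\rho=\rho(\delta)\le\bar\rho,\qquad a=\lim_{\delta\to0}\min\Big\{1,\frac{\log\rho}{\log\delta}\Big\}\in[0,1]\ \text{ exists.}
\end{equation}
A box of fixed size has $a=0$. Completely known Dirichlet data, $\rho=0$, have $a=1$.

\subsection{Reformulation via a Signorini problem}

The asymptotics of \eqref{risk} are governed by the solution $h=h_a$ of
\begin{equation}\label{sig}
\left\{
\begin{aligned}
&\Delta h=0\ \text{ in }\Omega\setminus\overline\omega,\qquad h=1\ \text{ on }\overline\omega\cup\gamma,\qquad h=0\ \text{ on }\Gamma,\\
&\partial_\nu h=0\ \text{ on }\Sigma\setminus(\Sigma_0\cup\overline\gamma),\\
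&h\le a,\quad \partial_\nu h\le0,\quad (h-a)\,\partial_\nu h=0\ \text{ on }\Sigma_0 .
\end{aligned}\right.
\end{equation}
Lemma \ref{lem:h} gives this problem a precise meaning and shows that
\[
\Lambda_a(x):=|\nabla h_a(x)|>0\qquad(x\in\Gamma).
\]
Favard's constants are $K_m=\frac4\pi\sum_{j\ge0}(-1)^{j(m+1)}(2j+1)^{-m-1}$. In particular $K_2=\pi^2/8$ and $K_3=\pi^3/24$.

\begin{theorem}\label{main}
Suppose that Assumption \ref{as} and \eqref{adef} hold. Let $S\in\Om$ and $x\in\Gamma$ satisfy
\begin{equation}\label{flux}
\nabla u(S,g)(x)\ne0\quad\text{for all }g\in\Q_{\bar\rho}.
\end{equation}
Then
\[
\lim_{\eta\to0}\liminf_{\delta\to0}|\log\delta|^mR_\eta(S,x;\delta,\rho)
=\lim_{\eta\to0}\limsup_{\delta\to0}|\log\delta|^mR_\eta(S,x;\delta,\rho)
=\frac{K_mM}{\Lambda_a(x)^m}.
\]
\end{theorem}

Condition \eqref{flux} holds for small $\bar\rho$ as soon as $\nabla u(S,0)(x)\neq0$. By Hopf's lemma it holds everywhere if $f\ge0$ and $g_r>\bar\rho$. The limit depends on neither $f$ nor $g_r$.

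The formula has an electrical reading. Hold the sensors at the potential $|\log\delta|$ and ground the obstacle. Insulate the rest of the outer boundary, but let current leak through $\Sigma_0$ wherever the potential would exceed $a|\log\delta|$. The current density arriving at $x$ is then the highest wave number of the boundary that can be resolved at $x$. The missing data multiply the optimal error by
\begin{equation}\label{price}
\Pi_a(x)=\big(\Lambda_1(x)/\Lambda_a(x)\big)^m,
\end{equation}
which we call their \emph{price}.

\subsection{Related literature and novelty}

For known boundary data, logarithmic stability of an unknown boundary was proved in the plane by Beretta and Vessella \cite{BV} and by Bukhgeim, Cheng and Yamamoto \cite{BCY}. The closest general result is that of Alessandrini, Beretta, Rosset and Vessella \cite{ABRV}. It bounds the Hausdorff distance, in any dimension, by $C|\log\delta|^{-\beta}$ with unspecified $C,\beta>0$. Alessandrini \cite{Al} and Di Cristo and Rondi \cite{DR} showed that a logarithmic modulus cannot be avoided in problems of this kind. See \cite{Wa} for a recent account. The Signorini condition in \cite{Wa} is imposed on the state and is unrelated to \eqref{sig}. Alessandrini and Scapin \cite{AS} studied position-dependent resolution for Calder\'on's problem.

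The joint reconstruction of an obstacle and of missing boundary data is treated in \cite{CDG}. The criterion \eqref{risk} is that of optimal recovery \cite{MR}. It was applied in \cite{BBC} to missing Dirichlet data on a known domain.

Several of our tools are classical. Harmonic measure governs the accuracy of analytic continuation, see Trefethen \cite{Tr}, and it was used for unknown boundaries in \cite{BCY,CHY}. Explicit estimates for smooth holomorphic functions on an annulus are given in \cite{MW}. The constant $K_m$ comes from the Bohr--Favard inequality \cite{Ho}. The construction in Lemma \ref{lem:B} follows the method of Walsh and Widom, see \cite{Wi}.

We know of no earlier result that gives the leading constant for this nonlinear problem, its variation along the boundary, or its dependence on missing data. The appearance of a variational inequality, and the resulting threshold, also seem to be new.

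Section \ref{sec:pre} analyses \eqref{sig} and the dependence on the shape. Sections \ref{sec:up} and \ref{sec:low} prove the two halves of Theorem \ref{main}. Section \ref{sec:reg} determines when the price equals one, gives reconstruction methods that need no localization, and discusses examples. Section \ref{sec:con} concludes.

\section{Analysis of the governing equations}\label{sec:pre}

We use the following facts of planar potential theory, see \cite[Chapters 3 and 4]{Ra} and, for the second part of (P1), \cite[Theorem 1.6.13]{Ho2}. The constant $-\infty$ counts as subharmonic.
\begin{itemize}
\item[(P1)] Let $\sigma_n$ be subharmonic and locally uniformly bounded above. The upper semicontinuous regularization $\sigma$ of $\limsup\sigma_n$ is subharmonic. If $\sigma\le\phi$ with $\phi$ continuous, then $\sigma_n\le\phi+o(1)$ locally uniformly.
\item[(P2)] A subharmonic function that is at most $c$ on a connected set with more than one point is at most $c$ on the closure of that set within its domain.
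\item[(P3)] For subharmonic functions that are bounded above on a bounded open set, finitely many boundary points may be ignored in the maximum principle.
\item[(P4)] A boundary point that lies in a nondegenerate continuum of the complement is regular for the Dirichlet problem.
\item[(P5)] A subharmonic function is continuous if its restriction to the support of its Riesz measure is finite and continuous.
\end{itemize}

\subsection{The Signorini problem}

Let $\zeta$ be a Riemann map from $D$ onto the unit disc that vanishes at a point of $S$. It extends to a diffeomorphism of the closures. We use it to identify $D$ with the disc, and we denote reflection in $\Sigma$ by $z\mapsto z^*$. Curvatures, signed distances and gradients on $\Gamma$ always refer to the original coordinate $z$. Put
\[
\hO=\Omega\cup\Sigma\cup\Omega^*,\qquad E=\overline\omega\cup\overline\omega^*\cup\overline\gamma,\qquad W=\hO\setminus E,\qquad Z=\overline\gamma\cap\Sigma_0 .
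\]
Then $\hO$ is bounded and $Z$ is finite.

Let $\Hh_a$ be the family of subharmonic functions $h\le1$ on $W$ such that $h\le a$ on $\Sigma_0\setminus Z$ and $\limsup h\le0$ at $\Gamma\cup\Gamma^*$. We define $h_a=\sup\Hh_a$ on $W$, and extend it by $1$ to $E$ and by $0$ outside $\hO$.

If $A\subset\Sigma_0$ is a finite union of nondegenerate closed arcs, let $k_A$ be the bounded harmonic function on $W\setminus A$ with boundary values $0$ on $\Gamma\cup\Gamma^*$, $1$ on $E$ and $a$ on $A$. By (P4) these values are attained off the finite set $A\cap E$.

\begin{lemma}\label{lem:h}
The function $h_a$ is invariant under reflection, is continuous off $Z$, belongs to $\Hh_a$, and is harmonic in $W\setminus C_a$, where $C_a=\{z\in\Sigma_0\setminus Z:h_a(z)=a\}$. It is positive in $\Omega$, and $\Lambda_a$ is positive and continuous on $\Gamma$. Moreover $h_1=k_\emptyset$.
\end{lemma}

\begin{proof}
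Let $k^0$ be the function $k_{\Sigma_0}$ with $a$ replaced by $0$. Then $k^0\in\Hh_a$, and by (P3) every member of $\Hh_a$ is at most $k_{\Sigma_0}$. Thus $k^0\le h_a\le k_{\Sigma_0}$. This gives continuity at $\partial W\setminus Z$. It also shows that the upper semicontinuous regularization of $h_a$ lies in $\Hh_a$, so that $h_a\in\Hh_a$. The family $\Hh_a$ is invariant under reflection, and hence so is $h_a$.

The Poisson modification of $h_a$ in a small disc about a point of $W\setminus C_a$ again lies in $\Hh_a$. So $h_a$ is harmonic in $W\setminus C_a$. It is constant on the relatively closed set $C_a$, and (P5) gives continuity in $W$. For $a=1$, the function $k_\emptyset$ is the largest member of $\Hh_1$.

Finally, $h_a$ is superharmonic, nonnegative and not identically zero in $\Omega$, so it is positive there. Boundary regularity and Hopf's lemma give the claim about $\Lambda_a$.
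\end{proof}

The Laplacian of the even extension of a function $h$ carries the density $-2\partial_\nu h$ on $\Sigma$. Lemma \ref{lem:h} therefore says that $h_a$ solves \eqref{sig}, with $\partial_\nu h_a$ a measure. There is no other bounded solution $h$ in this sense. Indeed, $h_a-h$ is nonpositive on the contact set of $h$ and subharmonic in the rest of $W$, so $h_a\le h$, and the roles can be exchanged.

\subsection{Dependence on the shape}

For a regular parametrized curve $c$, repeated differentiation of $\kappa=c'\wedge c''/|c'|^3$ gives
\begin{equation}\label{curv}
\kappa^{(m-2)}=\frac{c'\wedge c^{(m)}}{|c'|^{m+1}}+Q(c',\dots,c^{(m-1)}),
\end{equation}
where $Q$ is smooth for $c'\ne0$.

\begin{lemma}\label{lem:cont}
Let $S_n\to S$ in $\Om$ and let $g_n\to g$ weakly$^*$ in $\Q_{\bar\rho}$. Put $u_n=u(S_n,g_n)$ and $u=u(S,g)$, and let $h_{a,n}$ solve \eqref{sig} for $S_n$.
\begin{itemize}
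\item[i.] Near each point of $\Gamma$, the curves $\partial S_n$ are graphs that are bounded in $W^{m,\infty}$ and converge in $C^{m-1}$.
\item[ii.] The $u_n$ are uniformly bounded. They are also bounded in $C^{1,1/2}(V\setminus S_n)$ for a neighbourhood $V$ of $\Gamma$. Moreover $u_n\to u$ and $\nabla u_n\to\nabla u$ locally uniformly in $\Omega\cup\gamma$.
\item[iii.] If $z_n\notin S_n$ and $z_n\to x\in\Gamma$, then $\nabla u_n(z_n)\to\nabla u(x)$ and $\nabla h_{a,n}(z_n)\to\nabla h_a(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
The lengths of the curves converge, the curvature has integral $2\pi$, and its derivatives have mean zero. So the bound on $\kappa^{(m-2)}$ controls all lower derivatives. Now \eqref{curv} and interpolation give (i).

The bounds in (ii) follow from the maximum principle and the boundary $C^{1,\alpha}$ estimates \cite[Section 8.11]{GT}. They hold for $h_{a,n}$ as well. The function $(u_n-\mathcal Pg_n)-(u-\mathcal Pg)$ is harmonic in $\Omega\setminus\overline{S_n}$, vanishes on $\Sigma$, and is $o(1)$ on the rest of the boundary. Hence it tends to zero uniformly, which proves (ii).

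By the Lipschitz bounds, $h_{a,n}\le\epsilon_n$ on $\Gamma$ and $h_a\le\epsilon_n$ on $\partial S_n$, with $\epsilon_n\to0$. The extensions by zero are subharmonic across the boundaries of the obstacles. Thus $h_{a,n}-\epsilon_n\in\Hh_a$, and by symmetry $|h_{a,n}-h_a|\le\epsilon_n$. Together with the $C^{1,1/2}$ bounds, these convergences give (iii).
\end{proof}

\section{The upper bound}\label{sec:up}

In this section $\delta_n\to0$ and $L_n=|\log\delta_n|$. For $j=1,2$ we consider $S_n^j\to S$ in $\Om$ and $g_n^j\in\Q_{\bar\rho}$ such that
\begin{equation}\label{H}
\|\M(S_n^1,g_n^1)-\M(S_n^2,g_n^2)\|\le C\delta_n,\qquad \|g_n^1-g_n^2\|_{L^2(\Sigma)}\le\delta_n^{a-o(1)}.
\end{equation}
We put $u_n^j=u(S_n^j,g_n^j)$. The difference $v_n=u_n^1-u_n^2$ is harmonic and uniformly bounded.

\subsection{Propagation of smallness}

\begin{proposition}\label{prop:int}
Under \eqref{H}, we have $|\nabla v_n|\le\delta_n^{\,h_a-o(1)}$ uniformly on compact subsets of $\Omega\cup\gamma$.
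\end{proposition}

\begin{proof}
The function $v_n$ extends by odd reflection across $\Sigma\setminus\Sigma_0$. The function $\tilde v_n=v_n-\mathcal P(g_n^1-g_n^2)$ extends by odd reflection across all of $\Sigma$. Let $\sigma$ and $\tilde\sigma$ be the upper semicontinuous regularizations of
\[
\limsup_n L_n^{-1}\log|\partial_\zeta v_n|\qquad\text{and}\qquad\limsup_n L_n^{-1}\log|\partial_\zeta\tilde v_n| .
\]
By (P1) they are subharmonic on $\hO\setminus\Sigma_0$ and on $\hO$, respectively. Both are nonpositive. On compact subsets of $\hO\setminus\Sigma_0$, the Poisson formula and \eqref{H} give $|\partial_\zeta(v_n-\tilde v_n)|\le\delta_n^{a-o(1)}$. Therefore
\begin{equation}\label{glue}
\max\{\sigma,-a\}=\max\{\tilde\sigma,-a\}\quad\text{on }\hO\setminus\Sigma_0 .
\end{equation}

We claim that $\sigma\le-1$ on $E\setminus Z$. On $\omega\cup\omega^*$ this follows from interior estimates. Let $\gamma'$ be a closed arc in $\gamma$. Since $v_n=0$ on $\gamma$, we have $\|\partial_\zeta v_n\|_{L^2(\gamma')}\le C\delta_n$. Each derivative of $v_n$ is uniformly bounded near $\gamma'$, so interpolation gives $|\partial_\zeta v_n|\le\delta_n^{1-o(1)}$ on $\gamma'$. The maximum principle in a neighbourhood of $\gamma'$, slit along $\gamma'$, bounds $\sigma$ by minus the harmonic measure of the slit. This harmonic measure is continuous and equals $1$ on $\gamma'$. Thus $\sigma\le-1$ on $\gamma$, and (P2) proves the claim.

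For $\epsilon>0$ define
\[
U=\max\{\sigma+h_a,\epsilon\}\ \text{ on }W\setminus\Sigma_0,\qquad
U=\max\{\tilde\sigma+h_a,\epsilon\}\ \text{ on }W\cap\{h_a<a+\epsilon\}.
\]
These two open sets cover $W$, because $h_a\le a$ on $\Sigma_0\setminus Z$. On their intersection $\epsilon-h_a>-a$, so the definitions agree by \eqref{glue}. Since $h_a$ is subharmonic in $W$, so is $U$. Furthermore $U$ is bounded, and $\limsup U\le\epsilon$ at $\partial W\setminus Z$. By (P3), $U\le\epsilon$. Hence $\sigma\le-h_a$ on $\hO\setminus\Sigma_0$, and (P1) finishes the proof.
\end{proof}

\subsection{The boundary layer}

We need the Bohr--Favard inequality \cite{Ho}. If $\Psi\in W^{m,\infty}(\mathbb{R})$ is real and its distributional Fourier transform vanishes on $(-\lambda,\lambda)$, then
\begin{equation}\label{BF}
\|\Psi\|_{L^\infty}\le K_m\lambda^{-m}\|\Psi^{(m)}\|_{L^\infty}.
\end{equation}
We shall apply it to the gap between the two boundaries, magnified by the factor $L_n$ along $\Gamma$.

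\begin{proposition}\label{prop:up}
Suppose that \eqref{H} holds, that $x\in\Gamma$ satisfies \eqref{flux}, and that $x_n\to x$. Then
\[
\limsup_n L_n^m\,|b_{S_n^1}(x_n)-b_{S_n^2}(x_n)|\le2K_mM\Lambda_a(x)^{-m}.
\]
\end{proposition}

\begin{proof}
We may pass to subsequences freely, and so assume that $g_n^j\to g^j$ weakly$^*$. At a fixed point of $\omega\cup\gamma$ we have $|v_n|\le C\delta_n$. Integrating the estimate of Proposition \ref{prop:int} from that point shows that $v_n$ is exponentially small in $L_n$ on each compact subset of $\Omega$. In particular $u(S,g^1)=u(S,g^2)=:u$. Fix $0<\lambda<\lambda'<\Lambda_a(x)$.

\medskip\noindent\textbf{Step 1: local coordinates.}
After a rigid motion, write $z=s+it$ with $x=0$. In a small square $R=[-r_0,r_0]^2\subset D_0$, the sets $S$ and $S_n^j$ lie below the graphs of functions $\chi$ and $\chi_n^j$, with $\chi(0)=\chi'(0)=0$. We may assume that these functions have slopes at most $1/2$ and second derivatives at most $C_0>0$ in modulus. We may also assume that $\partial_th_a\ge\lambda'$ in $R\cap\Omega$. Put
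\[
\psi_n=\chi_n^1-\chi_n^2,\qquad \bar\chi_n=\max\{\chi_n^1,\chi_n^2\},\qquad G_n=\{z\in R:t\ge\bar\chi_n(s)\}.
\]
It suffices to prove
\begin{equation}\label{goal}
\limsup_n L_n^m|\psi_n(s_n)|\le2K_mM\lambda^{-m}\quad\text{for every sequence }s_n\to0.
\end{equation}
Indeed, if $r_n\to0$ slowly enough, then $b_{S_n^j}(x_n)$ is determined by the graphs over $[-r_n,r_n]$. There each subgraph lies in the vertical translate of the other by $\max_{|s|\le r_n}|\psi_n|$. So this maximum bounds the difference of the signed distances.

By \eqref{curv} and Lemma \ref{lem:cont}(i),
\begin{equation}\label{top}
|\psi_n^{(m)}|\le2M(1+\chi'^2)^{(m+1)/2}+o(1)\quad\text{a.e., uniformly in } s.
\end{equation}
Extend the $u_n^j$ to functions that are bounded in $C^{1,1/2}(R)$. Let $q_n^j(s)$ be the mean of $\partial_tu_n^j$ over the vertical segment between the two graphs. Since $u_n^j$ vanishes on the graph of $\chi_n^j$,
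\begin{equation}\label{trace}
v_n(s+i\bar\chi_n(s))=-q_n^2(s)\max\{\psi_n(s),0\}-q_n^1(s)\min\{\psi_n(s),0\}.
\end{equation}
The $q_n^j$ are bounded in $C^{0,1/2}$. As $n\to\infty$ and $s\to0$, they tend to $q:=\partial_tu(0)$, and $q\neq0$ by \eqref{flux}.

\medskip\noindent\textbf{Step 2: a harmonic weight.}
Let $\Phi_n$ be holomorphic in the interior of $G_n$, with $\re\Phi_n=v_n$ and $\im\Phi_n(ir_0)=0$. Since $|\Phi_n'|=|\nabla v_n|$, the $\Phi_n$ are uniformly bounded and Lipschitz on $G_n$. On the top side of $R$ we have $|\Phi_n|\le e^{-c_0L_n}$ for some $c_0>0$. Integrate downwards along vertical segments, on which $h_a$ decreases. Proposition \ref{prop:int} gives
\begin{equation}\label{Phi}
L_n^{-1}\log|\Phi_n|\le-\min\{h_a,c_0\}+o(1)\quad\text{locally uniformly in }R\cap\Omega .
\end{equation}

Let $\beta=2\lambda C_0$ and $w(z)=\lambda t-\beta(s^2-t^2)$. For $d=t-\chi(s)\ge0$ we have $h_a\ge\lambda'd$. From $\lambda\chi\le\beta s^2/4$ and $t^2\le2d^2+s^2/2$ we get $w\le(\lambda+2\beta d)d-\beta s^2/4$. Hence there is a closed disc $B_r\subset R$ about $0$ such that
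\begin{equation}\label{wless}
w<\min\{h_a,c_0\}\quad\text{on }(B_r\cap\overline\Omega)\setminus\{0\}.
\end{equation}
Given $s_n\to0$, put $p_n=s_n+i\chi_n^1(s_n)$ and
\[
w_n(z)=w(z-p_n)-\lambda\,(\chi_n^1)'(s_n)\,(s-s_n).
\]
The $w_n$ are harmonic and tend to $w$ in $C^1(R)$. By Taylor's formula,
\begin{equation}\label{wneg}
w_n\le\tfrac14\beta(s-s_n)^2-\tfrac34\beta(s-s_n)^2\le0\quad\text{on the graph of }\chi_n^1 .
\end{equation}

\medskip\noindent\textbf{Step 3: blow-up.}
Let $z_n\to0$ lie on the graph of $\bar\chi_n$. Let $\alpha_n>0$ satisfy $(\alpha_nL_n^m)^{-1}\to\ell\in[0,\infty)$ and
\begin{equation}\label{hyp}
|\Phi_n(z)|\le C\alpha_ne^{-L_n(w_n(z)-w_n(z_n))}\quad\text{on }G_n\cap B_r .
\end{equation}
We claim that
\begin{equation}\label{claim}
\limsup_n\frac{|\psi_n(\re z_n)|}{\alpha_n}\le2K_mM\lambda^{-m}\ell,\qquad\text{and}\qquad\frac{\Phi_n(z_n)}{\alpha_n}\to0\ \text{ if }\ell=0 .
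\end{equation}

Put $F_n(\xi)=\Phi_n(z_n+\xi/L_n)/\alpha_n$ and, for real $\xi$, put $\Psi_n(\xi)=\psi_n(\re z_n+\xi/L_n)/\alpha_n$. The domains of the $F_n$ are uniformly Lipschitz and converge to the upper half-plane. Since $\nabla w(0)=(0,\lambda)$, we have $|F_n(\xi)|\le Ce^{-\lambda\im\xi+o(1)}$ on bounded sets.

By \eqref{trace}, the $\Psi_n$ are locally uniformly bounded. By \eqref{top}, $|\Psi_n^{(m)}|\le2M\ell+o(1)$ on bounded sets. So the $\Psi_n$ are locally uniformly Lipschitz, and by \eqref{trace} the boundary values of $\re F_n$ are locally uniformly H\"older continuous. The boundary H\"older estimate \cite[Section 8.10]{GT} bounds $\re F_n$ locally in $C^{0,\alpha}$ up to the boundary, for some $\alpha>0$. Then $|F_n'|$ is at most a constant times the distance to the boundary raised to the power $\alpha-1$. Thus the $F_n$ are locally equicontinuous up to the boundary.

Along a subsequence we obtain limits $F$ and $\Psi$. The function $F$ is holomorphic in the upper half-plane and continuous on its closure, and
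\[
|F(\xi)|\le Ce^{-\lambda\im\xi},\qquad \re F=-q\Psi\ \text{ on }\mathbb{R},\qquad\|\Psi^{(m)}\|_{L^\infty}\le2M\ell .
\]
Since $e^{-i\lambda\xi}F$ is bounded and holomorphic, the Fourier transform of $F|_{\mathbb{R}}$ is supported in $[\lambda,\infty)$. Hence that of the bounded function $\Psi$ vanishes on $(-\lambda,\lambda)$, and \eqref{BF} gives the first part of \eqref{claim}. If $\ell=0$, then $\Psi=0$. So $F$ is constant, and $F=0$ by its decay. This is the second part.

\medskip\noindent\textbf{Step 4: conclusion.}
Let $A_n$ be the maximum of $|\Phi_n|e^{L_nw_n}$ on $G_n\cap B_r$. By the maximum principle it is attained at a boundary point $z_n$ of this set. We show that $A_n=O(L_n^{-m})$.

Suppose that $L_n^mA_n\to\infty$ and $z_n\to z$ along a subsequence. If $z\in\Omega$, then $A_n$ is exponentially small by \eqref{Phi} and \eqref{wless}. If $z\in\Gamma\setminus\{0\}$, the same holds because $w(z)<0$ and the $\Phi_n$ are bounded. So $z=0$, and $z_n$ lies on the graph of $\bar\chi_n$.

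Now \eqref{hyp} holds with $\alpha_n=|\Phi_n(z_n)|$, and the second part of \eqref{claim} forces $\alpha_n=O(L_n^{-m})$. By \eqref{trace}, $z_n$ is then within $O(L_n^{-m})$ of the graph of $\chi_n^1$. By \eqref{wneg}, $L_nw_n(z_n)\le o(1)$. Thus $A_n=O(L_n^{-m})$, a contradiction.

Finally take $z_n=s_n+i\bar\chi_n(s_n)$ instead. Since $w_n(z_n)\ge0$, the bound on $A_n$ gives \eqref{hyp} with $\alpha_n=L_n^{-m}$. The first part of \eqref{claim} is now \eqref{goal}.
\end{proof}

\section{The lower bound}\label{sec:low}

We construct two admissible shapes that explain the same data. They are the zero sets of $u\pm v$, where $v$ is a harmonic wave packet concentrated at $x$.

\subsection{Preparations}

\begin{lemma}\label{lem:base}
Let $S\in\Om$, $x\in\Gamma$ and $\theta,\eta>0$. There is $S_0\in\Om_\eta(S)$ whose boundary is analytic, passes through $x$, and satisfies $\max|\kappa^{(m-2)}|<M$ and $|\kappa^{(m-2)}(x)|<\theta$.
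\end{lemma}

\begin{proof}
After a dilation about $x$ by a factor slightly larger than one, $k=\kappa^{(m-2)}$ satisfies $\|k\|_{L^\infty}<M$. Let $c$ be the arc length parametrization with $c(0)=x$, and let $J=(-r,r)$. Let $\varphi$ be the periodic function with $\varphi(0)=0$ whose $m$-th derivative is $-ikc'\mathbf 1_J$ minus the mean of this function. Then $\|\varphi\|_{C^{m-1}}=O(r)$. By \eqref{curv}, the curve $c+\varphi$ has $\kappa^{(m-2)}=k(1-\mathbf 1_J)+O(r)$.

Fix a small $r$ and convolve $c+\varphi$ with a narrow periodic Gaussian. Formula \eqref{curv} is affine in the top derivative, with continuous coefficients. So $\kappa^{(m-2)}$ is replaced by its convolution, up to a uniformly small error. A small translation makes the resulting curve pass through $x$.
\end{proof}

\begin{lemma}\label{lem:B}
Let $\Gamma$ be analytic, let $x\in\Gamma$, let $Y\subset\Gamma\setminus\{x\}$ be finite, and let $\theta\in(0,1)$. There are a finite union $A\subset\Sigma_0\setminus Z$ of closed arcs, empty if $a=1$, an integer $N\geq 1$, and a bounded holomorphic function $B$ on $\hO\setminus A$ that extends holomorphically across $\Gamma\cup\Gamma^*$, such that:
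\begin{itemize}
\item[i.] $B(x)=1$, $|B|<1$ on $(\Gamma\cup\Gamma^*)\setminus\{x\}$, and $B=0$ on $Y\cup Y^*$;
\item[ii.] $|B|\le e^{-(1-\theta)N}$ on $E$, and $\limsup|B|\le\frac12e^{-aN}$ at $A$;
\item[iii.] $0<|\frac{dB}{dz}(x)|\le N(\Lambda_a(x)+\theta)$.
\end{itemize}
\end{lemma}

\begin{proof}
We first choose $A$ so that $|\nabla k_A(x)|$ is positive and less than $\Lambda_a(x)+\theta$. If $a=1$, take $A=\emptyset$. Otherwise let $Z_r$ be the open $r$-neighbourhood of $Z$ in the coordinate $\zeta$. Cover the compact set $C_a\setminus Z_r$ by finitely many nondegenerate closed arcs in $\Sigma_0\setminus Z$ on which $h_a\ge a-r$. Let $A$ be their union.

The function $k_A-h_a$ is harmonic in $W\setminus(A\cup\overline{Z_r})$. Its modulus is at most $r$ on $A$, at most $1$ on $\partial Z_r$, and zero on the rest of the boundary. With $d=\operatorname{diam}\hO$, the maximum principle gives
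\[
|k_A-h_a|\le r+\sum_{\zeta'\in Z}\frac{\log(d/|\zeta-\zeta'|)}{\log(d/r)} .
\]
As $r\to0$, this tends to zero uniformly near $\Gamma$. Hence $\nabla k_A(x)\to\nabla h_a(x)$, and we fix a small $r$.

Let $X=\hO\setminus A$. If $A=\Sigma$, let $X=\Omega$ instead and put $B=0$ on $\Omega^*$. Then $X$ is a domain with nondegenerate boundary components $\Gamma,F_1,\dots,F_l$. Let $\varpi_j$ be the harmonic measure of $F_j$, let $\varpi_A$ be that of $A$, and let $G$ be the Green function with singularity $-\log|\zeta-\zeta'|$. The function $k_A$ is continuous and superharmonic in $X$. By the Riesz decomposition,
\[
k_A=a\varpi_A+G\mu,
\]
where $\mu\ge0$ is a measure on the compact set $E\cap X$.

Choose measures $\mu_N\to\mu$ weakly$^*$ such that $N\mu_N$ is a finite sum of unit point masses in $E\cap X$. Put $k_N=a\varpi_A+G\mu_N$. Then $\nabla k_N(x)\to\nabla k_A(x)$. For each $T>0$, the potentials of $\mu_N$ with the continuous kernel $\min\{G,T\}$ converge uniformly on $E\cap X$ to that of $\mu$. By Dini's theorem, the latter converges uniformly to $G\mu$ as $T\to\infty$. Hence $k_N\ge1-\theta$ on $E\cap X$ for large $N$.

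The conjugate periods of $\varpi_1,\dots,\varpi_l$ around $F_1,\dots,F_l$ form an invertible matrix \cite[Chapter 6]{Ah}. So there are numbers $c_j$ with $|c_j|\le c_*$, where $c_*$ is independent of $N$, such that the conjugate periods of $Nk_N+\sum c_j\varpi_j$ around the $F_j$ lie in $2\pi\mathbb{Z}$. The periods around the point masses also lie in $2\pi\mathbb{Z}$. Thus there is a holomorphic function $B_0$ on $X$ with
\[
\log|B_0|=-Nk_N-\sum_jc_j\varpi_j .
\]
Its modulus is constant on each boundary component and equals $1$ on $\Gamma$. It therefore extends across the analytic boundary curves.

In the coordinate $\zeta$, take a closed disc in $\overline S$ that touches $\Gamma$ only at $x$. Let $p$ be a nonconstant finite Blaschke product for the exterior of this disc that vanishes on $Y\cup Y^*$. Then $|p(x)|=1$, and $|p|<1$ on the rest of the closure of $\hO$. After replacing $p$ by a power that is independent of $N$, we have $|p|\le\frac12e^{-c_*}$ on $E\cup F_1\cup\dots\cup F_l$.

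Let $B$ be the multiple of $pB_0$ with $B(x)=1$. Then (i) and (ii) hold. Since $|\frac{dB}{dz}(x)|=|\nabla\log|B|(x)|=N|\nabla k_N(x)|+O(1)$, so does (iii) for large $N$.
\end{proof}

\subsection{Two shapes with the same data}

\begin{proposition}\label{prop:low}
Suppose that \eqref{adef} holds, and let $S\in\Om$ and $x\in\Gamma$ satisfy $\nabla u(S,0)(x)\ne0$. For every $\eta>0$,
\[
\liminf_{\delta\to0}|\log\delta|^mR_\eta(S,x;\delta,\rho)\ge K_mM\Lambda_a(x)^{-m}.
\]
\end{proposition}

\begin{proof}
Fix a small $\theta>0$. Take $S_0\in\Om_{\eta/2}(S)$ from Lemma \ref{lem:base}, and put $\Gamma_0=\partial S_0$ and $u_0=u(S_0,0)$. By Lemma \ref{lem:cont}, we may assume that $\nabla u_0(x)\ne0$ and that the value of $\Lambda_a(x)$ for $S_0$ is within $\theta$ of that for $S$.

Let $s$ be arc length on $\Gamma_0$ measured from $x$, and let $t$ be the signed distance to $\Gamma_0$. Since $f$ and $\Gamma_0$ are analytic, $u_0$ extends analytically across $\Gamma_0$ as a solution of $-\Delta u_0=f$, see \cite{MN}. Write
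\[
u_0=tq_0(s)+t^2q_1(s,t).
\]
The function $q_0$ is analytic and $q_0(0)\ne0$, so its zero set $Y$ is finite. Take $A,N,B$ from Lemma \ref{lem:B}, applied to $S_0$ and $Y$. Along $\Gamma_0$, the modulus $|B|$ is maximal at $x$. Hence $\partial_sB(x)=i\beta$ with $\beta$ real and
\begin{equation}\label{beta}
0<|\beta|\le N(\Lambda_a(x)+2\theta).
\end{equation}

\medskip\noindent\textbf{Step 1: the wave packet.}
The Euler spline
\[
e(\phi)=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(m+1)}\cos((2j+1)\phi)}{(2j+1)^{m+1}}
\]
satisfies $e(0)=K_m$ and $|e^{(m)}|=1$ a.e. Write one of its Fej\'er means as $\re P(e^{i\phi})$, where $P$ is a polynomial with $P(0)=0$ and $\re P(1)\ge K_m-\theta$. Put $P_m(\xi)=(i\xi\,d/d\xi)^mP(\xi)$. Then $|\re P_m|\le1$ on the unit circle, and hence in the unit disc.

With $L=|\log\delta|$, define
\[
n=\Big\lceil\frac{L}{(1-2\theta)N}\Big\rceil,\qquad
v(z)=\frac{(M-2\theta)\,q_0(0)}{(n\beta)^m}\,\re\Big[P\big(B(z)^n\big)-P\big(B(z^*)^n\big)\Big].
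\]
The function $v$ is harmonic in $D\setminus\overline{S_0}$ and in a fixed neighbourhood of $\Gamma_0$. It vanishes on $\Sigma\setminus A$. By Lemma \ref{lem:B}(ii), for small $\delta$,
\begin{equation}\label{small}
\|(v|_\omega,\partial_\nu v|_\gamma)\|\le Cn\,e^{-(1-\theta)Nn}\le\delta .
\end{equation}
Let $g\in L^\infty(\Sigma)$ be the boundary value of $v$. If $a=1$, then $g=0$. If $a<1$, then $\rho=\delta^{a+o(1)}$ and
\[
|g|\le C2^{-n}e^{-aNn}\le C\delta^{a+(\log2)/N}\le\rho
\]
for small $\delta$. In both cases $\pm g\in\Q_\rho$.

\medskip\noindent\textbf{Step 2: the zero set near $x$.}
Let $J$ be a closed arc of $\Gamma_0$ about $x$ on which $q_0\ne0$, $B\ne0$ and $|\kappa^{(m-2)}|<\theta$. For $s\in J$ and $|t|\le1/n$ we have $|B|^n\le C$. There the derivatives of $v$ of order $j\le m+1$ are $O(n^{j-m})$, and the reflected term is exponentially small with all its derivatives. In particular $\partial_t(u_0\pm v)=q_0+O(1/n)$. So $u_0\pm v$ has exactly one zero $t=\psi_\pm(s)$ with $|t|\le1/n$, and it depends smoothly on $s$. We claim that
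\begin{equation}\label{der}
q_0\psi_\pm^{(j)}=\mp\partial_s^jv(s,0)+O(n^{j-m-1}),\qquad0\le j\le m .
\end{equation}

For $j=0$ this is the mean value theorem. Suppose that it holds below $j$, so that $\psi_\pm^{(i)}=O(n^{i-m})$ for $i<j$. Differentiate $(u_0\pm v)(s,\psi_\pm(s))=0$ a total of $j$ times. The coefficient of $\psi_\pm^{(j)}$ is $q_0+O(1/n)$. Each other term coming from $u_0$ contains a factor $\psi_\pm^{(i)}$ with $i<j$, and so is $O(n^{j-m-1})$. Each other term with $l\ge1$ derivatives of $v$ in $t$ is $O(n^{j-m}n^{l(1-m)})$. Finally, $\partial_s^jv(s,\psi_\pm)-\partial_s^jv(s,0)=O(n^{j+1-2m})$. Since $m\ge2$, this proves \eqref{der}.

On $J$ we have
\[
\partial_s^mP(B^n)=\Big(\frac{n\,\partial_sB}{iB}\Big)^mP_m(B^n)+O(n^{m-1}).
\]
Here $P_m(B^n)$ is bounded and tends to zero uniformly outside each neighbourhood of $x$. So the continuous coefficients may be frozen at $x$, and \eqref{der} gives
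\[
\psi_\pm^{(m)}=\mp(M-2\theta)\re P_m(B^n)+o(1).
\]
Thus $|\psi_\pm^{(m)}|\le M-2\theta+o(1)$ on $J$, and $\psi_\pm\to0$ in $C^{m-1}(J)$.

\medskip\noindent\textbf{Step 3: the zero set away from $x$.}
Let $J'$ be an open arc about $x$ whose closure lies in the interior of $J$. On a fixed neighbourhood of $\Gamma_0\setminus J'$, all derivatives of $v$ tend to zero exponentially fast. To deal with the zeros of $q_0$, substitute $t=q_0(s)^2\tau$. Then $u_0\pm v=0$ is implied by
\[
\tau+q_0\tau^2q_1(s,q_0^2\tau)\pm q_0^{-3}v(s,q_0^2\tau)=0 .
\]
The function $v$ vanishes to order at least $n$ at the points of $Y$, whereas $q_0^3$ vanishes there to a fixed finite order. By Taylor's formula, the last term is smooth for large $n$. It tends to zero exponentially fast with all its derivatives, for $\tau$ in a fixed interval about $0$.

The implicit function theorem gives a solution $\tau_\pm(s)$ that is exponentially small in $C^m$. By the uniqueness in Step 2, $q_0^2\tau_\pm=\psi_\pm$ on $J\setminus J'$. This extends $\psi_\pm$ to all of $\Gamma_0$.

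\medskip\noindent\textbf{Step 4: conclusion.}
The curves $t=\psi_\pm(s)$ bound Jordan domains $S^\pm$. By \eqref{curv}, their values of $|\kappa^{(m-2)}|$ exceed those of $\Gamma_0$ by at most $|\psi_\pm^{(m)}|+o(1)$. For small $\delta$ they are therefore less than $M$, both on $J$ and off $J$. So $S^\pm\in\Om_\eta(S)$.

By uniqueness for \eqref{state}, $u(S^\pm,\pm g)=u_0\pm v$. By \eqref{small}, both pairs are compatible with the datum $y=\M(S_0,0)$. The numbers $\psi_\pm(0)$ have opposite signs, and $b_{S^\pm}(x)=-(1+o(1))\psi_\pm(0)$ because the slopes tend to zero. Hence
\[
R_\eta\ge\tfrac12|b_{S^+}(x)-b_{S^-}(x)|\ge(1-o(1))\frac{(M-2\theta)(K_m-\theta)}{(n|\beta|)^m}.
\]
By \eqref{beta}, $n|\beta|\le(1+o(1))L(\Lambda_a(x)+2\theta)/(1-2\theta)$. It remains to let $\theta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The limits in $\eta$ exist by monotonicity, and Proposition \ref{prop:low} is the lower bound. For the upper bound, let $T(y)$ be the mean of the supremum and the infimum of $b_{S'}(x)$ over the pairs compatible with $y$. This shows that
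\[
R_\eta\le\tfrac12\sup\big\{|b_{S^1}(x)-b_{S^2}(x)|:\ S^j\in\Om_\eta(S),\ g^j\in\Q_\rho,\ \|\M(S^1,g^1)-\M(S^2,g^2)\|\le2\delta\big\}.
\]
If the upper bound failed, we could choose $\eta_n\to0$, $\delta_n\to0$ and pairs satisfying \eqref{H} that contradict Proposition \ref{prop:up}.
\end{proof}

\section{From regret to no regret}\label{sec:reg}

\subsection{The threshold}

Let $\Omega_\Gamma$ be the component of $\Omega\setminus\overline\omega$ adjacent to $\Gamma$. We say that $\omega$ \emph{screens} the obstacle if $\Omega_\Gamma$ is not adjacent to $\Sigma$. Put
\[
a^*=0\ \text{ if $\omega$ screens the obstacle},\qquad a^*=\max_{\Sigma_0}h_1\ \text{ otherwise}.
\]
Only the linear problem for the harmonic measure $h_1$ is needed to compute $a^*$.

\begin{theorem}\label{thm:thr}
Suppose that Assumption \ref{as} holds, and let $S\in\Om$. The price \eqref{price} has the following properties.
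\begin{itemize}
\item[i.] If $a\ge a^*$, then $\Pi_a=1$ everywhere on $\Gamma$.
\item[ii.] If $a<a^*$, then $\Pi_a>1$ everywhere on $\Gamma$. If also $a>0$, then $\Pi_a\le(a^*/a)^m$.
\item[iii.] If $\omega$ does not screen the obstacle, then $a^*>0$. In that case $a^*<1$ if and only if $\overline\gamma\cap\Sigma_0=\emptyset$.
\end{itemize}
\end{theorem}

\begin{proof}
If $\omega$ screens the obstacle, then $h_a$ solves in $\Omega_\Gamma$ a Dirichlet problem whose data do not depend on $a$. So suppose that it does not.

If $a\ge a^*$, then $h_1\in\Hh_a\subset\Hh_1$, so that $h_a=h_1$. If $a<a^*$, then $h_1-h_a$ is nonnegative and harmonic in $\Omega_\Gamma$, and positive at some point of $\Sigma_0\setminus Z\subset\partial\Omega_\Gamma$. Hopf's lemma gives $\Lambda_a<\Lambda_1$ on $\Gamma$. Also $(a/a^*)h_1\in\Hh_a$, which gives $\Lambda_a\ge(a/a^*)\Lambda_1$.

Finally, $\Sigma_0\setminus Z$ lies in the component of $W$ that contains $\Omega_\Gamma$. There $0<h_1<1$, whereas $h_1=1$ on $Z$. This proves (iii).
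\end{proof}

In the setting of Theorem \ref{main}, missing data of size $\delta^{a^*}$ are thus free of charge to leading order. When $a^*<1$, they are much larger than the noise. On the other hand, without screening, every box of fixed size costs the same factor $\Pi_0>1$, however small the box is.

\subsection{Reconstruction methods and the choice of the parameter}

We now remove the localization. Let $\mathcal K\subset\Om$ be sequentially compact for the convergence $S_n\to S$. We assume that
\begin{equation}\label{pos}
f\ge0,\qquad u(S,g)>0\text{ in }D_0\setminus\overline S\quad\text{for all }S\in\Om,\ g\in\Q_{\bar\rho}.
\end{equation}
This holds, for example, if $f\ge0$ and $g_r>\bar\rho$.

\begin{theorem}\label{thm:meth}
Suppose that Assumption \ref{as}, \eqref{adef} and \eqref{pos} hold. Fix $S\in\mathcal K$, and let $g\in\Q_\rho$ and $\|y-\M(S,g)\|\le\delta$. The following estimates hold as $\delta\to0$, uniformly in $g$, $y$ and $x\in\Gamma$.
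\begin{itemize}
\item[i.] Let $\hat b$ be the pointwise mean of the supremum and the infimum of $b_{S'}$ over all $(S',g')\in\mathcal K\times\Q_\rho$ with $\|y-\M(S',g')\|\le\delta$. Then
\[
|\hat b(x)-b_S(x)|\le\frac{K_mM+o(1)}{(\Lambda_a(x)|\log\delta|)^m}.
\]
\item[ii.] Let $\rho>0$ and $\varepsilon=\delta^2/\rho^2$. Let $(S',g')$ minimize $\|\M(S',g')-y\|^2+\varepsilon\|g'\|_{L^2(\Sigma)}^2$ over $\mathcal K\times\Q_{\bar\rho}$, up to an error $\delta^2$. Then
\[
\dist(x,\partial S')\le\frac{2K_mM+o(1)}{(\Lambda_a(x)|\log\delta|)^m}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
In (ii), comparison with $(S,g)$ gives $\|\M(S',g')-\M(S,g)\|\le C\delta$ and $\|g'\|_{L^2(\Sigma)}\le C\rho$. The pairs in (i) satisfy the same bounds.

We show that such shapes converge to $S$ as $\delta\to0$. By compactness and Lemma \ref{lem:cont}, it is enough to prove that $\M(S',g')=\M(S,g)$ implies $S'=S$ for $g,g'\in\Q_{\bar\rho}$. Let $G$ be a component of $D\setminus(\overline S\cup\overline{S'})$ that meets $\omega$ or is adjacent to $\gamma$. The two states agree in $G$ by unique continuation. A point of $\partial G\cap\Omega$ would lie on $\partial S'\subset D_0$, and $u(S,g)$ would vanish there, contrary to \eqref{pos}. So $G=\Omega$, and by symmetry $S'=S$.

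By \eqref{pos} and Hopf's lemma, \eqref{flux} holds on all of $\Gamma$. So Proposition \ref{prop:up} applies along any sequences $\delta_n\to0$ and $x_n\to x$ in $\Gamma$. Since $\Lambda_a$ is continuous, this proves (ii). In (i) the true pair is among the competitors, so the error is at most half the oscillation of $b_{S'}(x)$. Proposition \ref{prop:up} bounds this oscillation.
\end{proof}

If $\mathcal K$ contains some $\Om_\eta(S)$, then Proposition \ref{prop:low} shows that no method improves the constant in (i) uniformly near $S$.

\begin{remark}
The functional in (ii) is not the low-regret functional of \cite{KS}. The latter is $J_\varepsilon=\widetilde J-\widetilde J(\mathring S)+\mathcal F_\varepsilon^*$. Here $\widetilde J(S')=\frac12\|u(S',0)-u_d\|^2_{L^2(\omega)}$, and the Fenchel term $\mathcal F^*_\varepsilon$ is nonnegative and vanishes at the reference shape $\mathring S$.

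Suppose that $\mathring S$ is a global minimizer of $\widetilde J$, which is the choice proposed in \cite[Section 5.2]{KS}. Then $J_\varepsilon\ge0=J_\varepsilon(\mathring S)$, and every global minimizer of $J_\varepsilon$ minimizes $\widetilde J$. Now assume \eqref{pos} and take exact data $u_d=u(S,g)|_\omega$ with $g\ge0$, $g\ne0$. For $S'\Subset S$ close to $S$, the maximum principle gives $u(S,0)<u(S',0)<u_d$ in $\omega$. If such $S'$ are admissible, the true shape therefore does not minimize $J_\varepsilon$ for any $\varepsilon$, even without noise.
\end{remark}

\subsection{Two examples}

\noindent\textbf{The test configuration of \cite{KS}.}
Let $D=\{|z|<2\}$, $\omega=\{1<|z|<7/4\}$, $\Sigma_0=\Sigma$ and $D_0=\{|z|<1\}$. Let $f=1$, $|g_r|\le0.1$ and $\rho=\bar\rho=0.2$. The function that equals $(1-|z|^2)/4+0.45\log_2|z|$ for $|z|\ge1$, and zero otherwise, is a subsolution of \eqref{state}. So \eqref{pos} holds.

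The annulus $\omega$ screens every obstacle in $D_0$. The missing data therefore cost nothing to leading order. For the disc $S=\{|z|<r\}$ we have $h_a=\log(|z|/r)/\log(1/r)$ in $\Omega_\Gamma$. For $m=3$, the local minimax error is then asymptotically
\[
\frac{\pi^3}{24}\,M\Big(\frac{r\log(1/r)}{|\log\delta|}\Big)^3 .
\]

\noindent\textbf{Non-convex obstacles.}
Suppose that $x$ lies at the closed end of a straight inlet of the obstacle. Let the inlet have width $d$ and depth $\ell$, and let it contain no sensor. We have $0\le h_a\le1$, and $h_a=0$ on the walls. The usual decay of harmonic measure in a strip gives $\Lambda_a(x)\le Ce^{-\pi\ell/d}$, where $C$ depends only on $d$ and on the shape of the end; compare \cite[Section 4]{Tr}. The constant in Theorem \ref{main} is then at least a multiple of $e^{m\pi\ell/d}$. Poor resolution in deep concavities is thus a property of the measurement itself, and it persists when no data are missing.

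\section{Conclusion and outlook}\label{sec:con}

For planar obstacles, the local minimax error of shape identification has been determined to leading order at points of nonvanishing flux. The geometry, the sensors and the missing data enter only through the Signorini problem \eqref{sig}. This gives an exact criterion for the absence of regret. Under a positivity assumption it also gives a choice of the penalty parameter that is optimal within a factor of two.

The results are asymptotic in $|\log\delta|$, and we have no estimate of the remainder. The methods of Theorem \ref{thm:meth} require global optimization, and their computational cost has not been addressed. Points of vanishing flux are not covered. Neither is dimension three, since the proofs rely on the subharmonicity of $\log|\nabla v|$ for harmonic $v$ and on products of holomorphic functions. A natural next step is to place the sensors so as to maximize $\min_\Gamma\Lambda_a$, which is a shape optimization problem governed by \eqref{sig}.

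\end{document}
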